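# A signed scenario approach for safety quantification under unknown multiplicative noise, with a sharp dimension-free sample exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safety of systems $x(k+1)=f(x(k))+A(k)x(k)+\eta(k)$ in $\mathbb R^n$, where $f$ is known and the pairs $(A(k),\eta(k))$ are i.i.d. with an arbitrary unknown distribution. The only data are exact one-step transitions from states that we choose. A transition does not reveal the noise, so no noise scenarios are available for the chance constraints of a barrier certificate. We verify these constraints instead by probing at Cauchy-distributed states and counting violations with signed weights.

Consider an affine constraint over a zonoid, such as a box, and a fixed margin $\kappa>1$. Our test rejects the constraint if it fails somewhere in the set with probability above $\epsilon$. It accepts the constraint if it holds almost surely on the $\kappa$-dilated set. In every dimension, confidence $1-\beta$ costs $\epsilon^{-\pi/\arccos(1/\kappa)+o(1)}\ln(1/\beta)$ transitions. No procedure, even an adaptive one, attains a smaller exponent uniformly in the dimension. Barrier certificates made of such constraints can therefore be verified from polynomially many transitions. For convex parametrisations and a known noise bound, they can also be synthesised in polynomial time.

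In contrast, we give a linear system that satisfies the usual expectation-based barrier condition with any prescribed constant margin, yet needs $n^{\Omega(\ln n)}$ transitions for any non-trivial certificate. Our probes are unbounded, as a dimension-free bound requires in general. They can be made arbitrarily small when $\eta=0$.

## 1 Introduction

Stochastic Barrier Functions (SBFs) bound the probability that a system leaves a safe set within a given horizon [2], [3]. Their defining inequality involves the noise distribution, which is seldom known. Mathiesen, Romao, Calvert, Laurenti and Abate [1] replace this inequality by a chance constraint and enforce it on noise samples through the scenario approach [4]. Their noise is additive, so each measured transition yields a noise sample. They leave non-additive noise as an open question.

The basic non-additive model is multiplicative noise, which describes fluctuating gains and randomly switching linear modes. Here the samples themselves are lost, since a transition shows $Ax+\eta$ at one state and the next transition uses a new pair $(A,\eta)$. The chance constraint, however, concerns the action of a single pair on all states at once. We therefore ask: can such a constraint be verified from transitions alone, without a number of them that is exponential in the dimension?

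Recent methods for general dynamics assume that the disturbance itself is sampled [5], [6]. Methods that use only transitions pass from sampled states to all states by Lipschitz or spherical-cap arguments, at a cost exponential in the dimension [7], [8], [9], or certify only most states [10]. Work specific to multiplicative noise estimates two moments [11] or assumes sub-Gaussian tails [12].

Our approach gives negative weight to some scenarios. We construct a signed measure on the state space whose one-dimensional marginals are all non-negative and almost supported on the projections of a dilated cell. Its total variation does not depend on the dimension. Our main contributions are:

- We give a distribution-free test for affine chance constraints over zonoids, with a margin $\kappa$ (Theorem 1). It answers the question of [1] for noise that is affine in the state, provided that the probed states can be chosen freely.
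- We show that its sample exponent $\pi/\arccos(1/\kappa)$ is the best possible dimension-free one, already for one-step invariance of a cube (Theorem 3).
- We give a polynomial-time synthesis algorithm for convex parametrisations, a fixed margin and a known noise bound (Theorem 2).
- We prove that general SBFs cannot be verified from polynomially many transitions, even with a margin (Theorem 4). The chance constraint of [1], introduced as a conservative approximation, thus makes a superpolynomial difference to the data required.

Several ingredients come from earlier work. Kreinovich and Ferson [13] and Indyk [14] use Cauchy inputs to estimate the $\ell_1$ norm of a *fixed* vector from repeated measurements. We measure each random vector once and must bound the probability of rare large ones. Signed estimators and complex-analytic lower bounds appear in population recovery [15], [16], and extreme scales of Gaussian mixtures are estimated in [17]. Stable vectors serve as hard instances for sketching in [18]. Theorem 4 adapts the hidden-direction construction of [19]. To our knowledge, the signed measure, the exponent and the consequences for safety are new.

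Section 2 states the problem and Section 3 collects preliminaries. Section 4 reduces safety to affine chance constraints. Sections 5 and 6 construct the signed measure and the test, and Section 7 treats synthesis. Section 8 contains the lower bounds. Longer proofs are in the appendix.

## 2 Problem formulation

### 2.1 Notation

We write $t_+=\max\{t,0\}$, $\delta_u$ for a unit mass at $u$, and $\mathrm{TV}$ for total variation distance. For a set $Q$ symmetric about $o$, we put $\kappa Q=o+\kappa(Q-o)$. Throughout, $\kappa>1$ is fixed and
$$\alpha=\arccos(1/\kappa)\in(0,\pi/2).$$
Constants $C_\kappa$ depend only on $\kappa$. All sets, functions and decision rules are Borel.

### 2.2 Problem formulation

Consider the system
$$x(k+1)=f(x(k))+w(x(k),\omega(k)),\qquad w(x,\omega)=Ax+\eta,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is known. The variables $\omega(k)$ are independent copies of $\omega=(A,\eta)\in\mathbb R^{n\times n}\times\mathbb R^n$, whose law $\mathbb P$ is unknown. We assume nothing about its support, its moments or the dependence between its entries. The additive model of [1] is the case $A=0$.

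**Definition 1 (Probabilistic safety).** For sets $X_0\subseteq X_s$ and a horizon $K\ge1$, let
$$\zeta=\inf_{x(0)\in X_0}\Pr\{x(1),\dots,x(K)\in X_s\}.$$

A *procedure* with budget $N$ chooses states $x_1,\dots,x_N\in\mathbb R^n$, called *probes*, possibly at random and adaptively. At each probe it observes one transition, and hence $w_t=w(x_t,\omega_t)$ for a fresh $\omega_t\sim\mathbb P$. It then returns a number $\rho$. The procedure is *$\beta$-sound* if $\Pr\{\rho\le\zeta\}\ge1-\beta$ for every $\mathbb P$.

**Problem 1.** Find a $\beta$-sound procedure that returns $\rho$ close to one for safe systems, with the smallest possible budget.

*Approach.* For fixed $\omega$, the states at which an affine constraint on $(x,w)$ fails form a half-space. We need the probability that this random half-space meets a cell, but can test only one point of each half-space. A signed average over the tested point bounds that probability.

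## 3 Preliminaries

### 3.1 Zonoids and Cauchy vectors

A compact convex set $Q$ is a *zonoid* with centre $o$ if, for some finite measure $\sigma$ on the unit sphere,
$$\|a\|_Q:=\max_{x\in Q}a^\top(x-o)=\int|a^\top s|\,\sigma(ds)\qquad\text{for all }a.$$

**Proposition 1** ([20, Section 2.4]). *For every zonoid $Q$ there is a random vector $Z_Q$ such that, for every $a$, the variable $a^\top Z_Q$ is distributed as $\|a\|_Q$ times a standard Cauchy variable.*

For a zonotope $o+G[-1,1]^m$, one applies $G$ to a vector of independent standard Cauchy variables. For an ellipsoid $\{o+Gy:\|y\|_2\le1\}$, one applies $G$ to a standard Gaussian vector divided by an independent standard Gaussian scalar.

### 3.2 Statistical tools

**Proposition 2** ([21], [22]). *Let $\mathcal G$ be a $d$-dimensional vector space of real functions. Given $N$ i.i.d. samples, with probability at least $1-\beta$ the empirical frequencies of all the sets $\{g>0\}$, $g\in\mathcal G$, are within $C\sqrt{(d+\ln(1/\beta))/N}$ of their probabilities. The constant $C$ is universal.*

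For lower bounds, suppose that a procedure is run under two noise laws. Let $D(x)$ be the total variation distance between the two laws of $w(x,\omega)$. Couple the runs maximally at each step until they first differ. This shows that the distance between the laws of the two transcripts is at most
$$\sum_{t=1}^N\mathbb E_0\,D(x_t),\tag{2}$$
where $\mathbb E_0$ refers to the run under the first law.

### 3.3 A Chebyshev function of imaginary order

The cosine maps the strip $|\operatorname{Re}\vartheta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, and it identifies only $\vartheta$ with $-\vartheta$. For $T>0$, the formula
$$\mathcal T(\cos\vartheta)=\cosh(T\vartheta)$$
therefore defines an analytic function on $\mathbb C\setminus(-\infty,-1]$, which is real on $(-1,\infty)$. We have $|\cosh(T\vartheta)|\le\cosh(T\operatorname{Re}\vartheta)$ and
$$\cos(s+it)=\cos s\cosh t-i\sin s\sinh t.\tag{3}$$
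It follows that $|\mathcal T|\le1$ on $[1,\infty)$, that $|\mathcal T|\le\cosh(\pi T/2)$ on the closed right half-plane, and that $|\mathcal T|\le\cosh(\pi T)$ everywhere.

## 4 Stochastic barrier functions

**Definition 2.** A function $B:\mathbb R^n\to[0,\infty)$ is an SBF with constants $\gamma,c\ge0$ if
$$B\le\gamma\ \text{ on }X_0,\qquad B\ge1\ \text{ outside }X_s,\tag{4}$$
and $\mathbb E\,B(f(x)+w(x,\omega))\le B(x)+c$ for all $x\in X_s$.

**Proposition 3** ([2], [3]). *If such an SBF exists, then $\zeta\ge1-(\gamma+cK)$.*

A *guard* is an affine function $g(x,w)$ on $\mathbb R^n\times\mathbb R^n$. Its violation probability on a compact set $Q$ is
$$V_Q(g)=\mathbb P\Big\{\max_{x\in Q}g(x,w(x,\omega))>0\Big\}.$$
As in [1], the quantifier over states is inside the probability. We say that $g$ *holds on* $Q$ if $V_Q(g)=0$.

**Definition 3.** Let $Q_1,\dots,Q_\ell$ be zonoids covering $X_s$, called *cells*. A *guarded barrier* consists of a function $B\ge0$, constants $\gamma,c\ge0$ and guards $g_{ij}$, with $i\le\ell$ and $j\le J$. They must satisfy (4) and, for all $i$, $x\in Q_i\cap X_s$ and $w\in\mathbb R^n$,
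$$\max_jg_{ij}(x,w)\le0\quad\Longrightarrow\quad B(f(x)+w)\le B(x)+c.\tag{5}$$

These conditions do not involve $\mathbb P$. The cells serve only to bound the noise, so there may be far fewer of them than there are pieces in $B$ or in a relaxation of $f$. The next lemma is a variant of [1, Lemma 1].

**Lemma 1.** *Every guarded barrier gives*
$$\zeta\ge1-\gamma-K\Big(c+\max_i\sum_jV_{Q_i}(g_{ij})\Big).$$

*Proof.* Let $\bar B=\min\{B,1\}$ and $x\in Q_i\cap X_s$. If no guard of cell $i$ is violated, $\bar B$ increases by at most $c$ in one step. Otherwise it increases by at most $1$. Apply the union bound and then Proposition 3 to $\bar B$. ∎

**Example 1.** Let $B=\max\{B_0,\dots,B_J\}$, with $B_0=0$ and $B_j(x)=u_j^\top x+v_j$. Suppose that $|f-\hat f_i|\le\Delta_i$ componentwise on $Q_i$, where $\hat f_i$ is affine and $\Delta_i$ is a constant vector. Assign a piece $\iota(i)$ to each cell, take vectors $\bar u_j\ge\pm u_j$, and set
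$$g_{ij}(x,w)=B_j(\hat f_i(x)+w)+\bar u_j^\top\Delta_i-B_{\iota(i)}(x)-c.$$
These guards are linear in $(u,\bar u,v,c)$. They satisfy (5), because
$$B(f(x)+w)\le B(x)+c+\sum_jg_{ij}(x,w)_+\qquad(x\in Q_i).\tag{6}$$

## 5 A signed approximation of the chance constraint

Fix $\epsilon\in(0,1)$. Let $T$ be the least number $T\ge2/\alpha$ such that
$$\alpha e^{\alpha T}\ge80\,T/\epsilon.\tag{7}$$
Then $e^{\alpha T}\le C_\kappa\epsilon^{-1}\ln(2/\epsilon)$. Define
$$F(z)=\frac{1+\mathcal T(z)}{(1+z)^3},\qquad m(\lambda)=-2\operatorname{Im}F(i\lambda),\qquad W=\int_0^\infty|m(\lambda)|\,d\lambda.$$
Since $\int_0^\infty(1+\lambda^2)^{-3/2}d\lambda=1$, we have $W\le2+2\cosh(\pi T/2)$. Hence
$$W^2\le C_\kappa\big(\epsilon^{-1}\ln(2/\epsilon)\big)^{\pi/\alpha}.\tag{8}$$
For a zonoid $Q$ with centre $o$, consider the signed measure
$$\mu=\int_0^\infty\mathrm{Law}(o+\kappa\lambda Z_Q)\,m(\lambda)\,d\lambda.$$
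Its total variation is at most $W$, whatever the dimension.

**Lemma 2.** *For every affine function $h(x)=a^\top(x-o)+b$,*
$$\mu\{h>0\}=\int_{\mathbb R}\mathbf 1\{b+\kappa\|a\|_Q\,\theta>0\}\,F(|\theta|)\,d\theta\ \ge\ 0.\tag{9}$$
*If $h>0$ somewhere on $Q$, then $\mu\{h>0\}\ge1/\epsilon$. If $h\le0$ on $\kappa Q$, then $\mu\{h>0\}\le1/4$.*

*Proof.* The function $F$ is analytic and $O(|z|^{-3})$ on the closed right half-plane, and $F(-i\lambda)=\overline{F(i\lambda)}$. For $\theta>0$, apply the residue theorem to $2zF(z)/(z^2-\theta^2)$ on that half-plane. This gives
$$F(\theta)=-\frac1{\pi i}\int_{\mathbb R}\frac{\lambda F(i\lambda)}{\lambda^2+\theta^2}\,d\lambda=\int_0^\infty\frac{\lambda}{\pi(\lambda^2+\theta^2)}\,m(\lambda)\,d\lambda.$$
The last kernel is the density in $\theta$ of a Cauchy variable $\Theta_\lambda$ of scale $\lambda$. By Proposition 1, $h(o+\kappa\lambda Z_Q)$ has the law of $b+\kappa\|a\|_Q\Theta_\lambda$. Fubini's theorem now gives the identity in (9). The inequality holds because $\mathcal T\ge-1$ on $[0,\infty)$.

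If $h\le0$ on $\kappa Q$, then $b+\kappa\|a\|_Q\le0$, so the indicator in (9) vanishes for $\theta\le1$. For $t\ge1$,
$$\int_t^\infty F(\theta)\,d\theta\le\int_t^\infty\frac{2\,d\theta}{(1+\theta)^3}=\frac1{(1+t)^2}.\tag{10}$$
Taking $t=1$ gives the bound $1/4$.

If $h>0$ somewhere on $Q$, then $b+\|a\|_Q>0$, so the indicator equals one for $\theta\ge1/\kappa$. Substitute $\theta=\cos\vartheta$ and keep only $\vartheta\in[\alpha-1/T,\alpha]$. On this interval $\vartheta\ge\alpha/2$, so $\sin\vartheta\ge\alpha/\pi$. By (7),
$$\int_{1/\kappa}^1F(\theta)\,d\theta\ge\frac18\int_0^\alpha\cosh(T\vartheta)\sin\vartheta\,d\vartheta\ge\frac{\alpha(1-e^{-1})}{16\pi T}e^{\alpha T}\ge\frac1\epsilon.\tag{11}$$
This concludes the proof. ∎

## 6 Data-driven verification from transitions

Draw $N$ independent *signed scenarios* $(s_t,x_t,w_t)$ as follows.

1. Draw $\lambda_t$ with density $|m|/W$ on $(0,\infty)$, and put $s_t=\operatorname{sign}m(\lambda_t)$.
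2. Put $x_t=o+\kappa\lambda_tZ_t$, where $Z_t$ is a fresh copy of $Z_Q$.
3. Observe one transition from $x_t$ and record $w_t$.

A guard $g$ is *accepted* if
$$S_N(g):=\frac WN\sum_{t=1}^Ns_t\,\mathbf 1\{g(x_t,w_t)>0\}\le\frac34.$$

**Theorem 1.** *Let $Q\subset\mathbb R^n$ be a zonoid and $\mathcal G$ a $d$-dimensional vector space of guards. Suppose that $N\ge C_0W^2(d+\ln(1/\beta))$, where $C_0$ is a universal constant. By (8), it suffices that*
$$N\ge C_\kappa\Big(\frac1\epsilon\ln\frac2\epsilon\Big)^{\pi/\arccos(1/\kappa)}\Big(d+\ln\frac1\beta\Big).$$
*Then, for every noise law, with probability at least $1-\beta$ the following statements hold for all $g\in\mathcal G$.*

*(a) If $g$ is accepted, then $V_Q(g)\le\epsilon$.*

*(b) If $V_{\kappa Q}(g)\le1/(4W)$, and in particular if $g$ holds on $\kappa Q$, then $g$ is accepted.*

*Proof.* The noise is independent of the probe, so
$$S(g):=\mathbb E\,S_N(g)=\int\mu\{x:g(x,w(x,\omega))>0\}\,\mathbb P(d\omega).$$
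For fixed $\omega$, the function $x\mapsto g(x,w(x,\omega))$ is affine. Lemma 2 and the bound $W$ on the total variation of $\mu$ give
$$\frac{V_Q(g)}\epsilon\le S(g)\le\frac14+W\,V_{\kappa Q}(g).$$
Apply Proposition 2 to the two spaces of functions $g(x,w)\mathbf 1\{s=1\}$ and $g(x,w)\mathbf 1\{s=-1\}$. For a suitable $C_0$, this shows that $\sup_{\mathcal G}|S_N-S|\le1/4$ with probability at least $1-\beta$. On that event, acceptance implies $S(g)\le1$, which proves (a). The hypothesis of (b) implies $S(g)\le1/2$, and hence acceptance. ∎

The exponent equals $3$ for $\kappa=2$ and $4$ for $\kappa=\sqrt2$.

**Corollary 1.** *Fix the cells, $J$ and $K$, and run the test on each cell with accuracy $\epsilon/(JK)$. A total of*
$$C_\kappa\,\ell\,\Big(n+\ln\frac\ell\beta\Big)\Big(\frac{JK}\epsilon\ln\frac{2JK}\epsilon\Big)^{\pi/\alpha}$$
*transitions suffices for the following to hold with probability at least $1-\beta$. Every guarded barrier whose guards are all accepted gives*
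$$\zeta\ge1-(\gamma+cK)-\epsilon,$$
*even if it was chosen using the data. Moreover, every guard that holds on its dilated cell is accepted.*

*Proof.* Apply Theorem 1 on each cell to the space of all guards, with $d=2n+1$ and confidence parameter $\beta/\ell$. Then apply Lemma 1. ∎

**Example 2.** Let $f=0$, $\eta=0$ and $X_0=X_s=Q=[-1,1]^n$. The indicator of the complement of $Q$ is a guarded barrier with $\gamma=c=0$, one cell and the $2n$ guards $\pm e_j^\top w-1$. If $A(\kappa Q)\subseteq Q$ almost surely, then $\zeta\ge1-\epsilon$ is certified from a number of transitions polynomial in $nK/\epsilon$ and $\ln(1/\beta)$.

**Remark 1.** An unsigned scenario test would probe $\kappa Q$ and accept when no probe violates the guard. In Example 2, let the first row of $A$ be $2v^\top/n$ for a hidden uniform $v\in\{\pm1\}^n$. The guard $e_1^\top w-1$ always fails at the vertex $v$. By Hoeffding's inequality, a probe in $\kappa Q$ chosen independently of $v$ violates it with probability at most $e^{-n/(8\kappa^2)}$. That test therefore needs exponentially many probes.

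**Remark 2.** If $\eta=0$, then $w(x,\omega)=w(tx,\omega)/t$ for $t>0$. All probes can then be placed in an arbitrarily small neighbourhood of the origin.

With additive noise, a dimension-free bound requires unbounded probes. To see this, let $\eta$ have first coordinate uniform on $[-1/2,1/2]$ and the others zero. For the cube, compare $A=0$, where $\zeta=1$, with $A=2e_1v^\top/n$, where $\zeta=0$. For a probe in $[-\Lambda,\Lambda]^n$, the mean of $D(x)$ over $v$ is at most $2\Lambda/\sqrt n$. By (2), telling these cases apart takes $\Omega(\sqrt n/\Lambda)$ transitions.

## 7 An algorithm for barrier synthesis

The statistic $S_N$ is not convex in the guard. However, the marginals of $\mu$ are non-negative, and this provides a convex surrogate.

Let the guards $g_{ij}(z;x,w)$ depend affinely on a decision vector $z\in\mathbb R^d$. Let $\mathcal Z$ be a closed convex subset of the unit ball of $\mathbb R^d$. We count arithmetic operations, random draws and projections onto $\mathcal Z$ as single operations.

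**Theorem 2.** *Suppose that, almost surely, $|g_{ij}(z;x,w(x,\omega))|\le1$ for all $i,j$, $x\in Q_i$ and $\|z\|_2\le3$. Suppose also that, for some $z^\circ\in\mathcal Z$, each guard $g_{ij}(z^\circ;\cdot)$ holds on $\kappa Q_i$. Then a randomised algorithm returns $\hat z\in\mathcal Z$ such that, with probability at least $1-\beta$,*
$$\sum_{i,j}\mathbb E_\omega\Big[\max_{x\in Q_i}g_{ij}(\hat z;x,w(x,\omega))\Big]_+\le\epsilon.$$
*For fixed $\kappa$, its numbers of transitions and operations are polynomial in $n,d,\ell,J,1/\epsilon$ and $\ln(1/\beta)$.*

The proof is in Appendix A.1. In Example 1, take for $\mathcal Z$ a rescaled polytope of parameters on which (4), $\bar u_j\ge\pm u_j$, $\gamma,c\ge0$ and a target bound on $\gamma+cK$ all hold. If the noise has a known bound, dividing the guards by a constant $\Lambda$ enforces the first hypothesis. By (6) and Proposition 3, the output then certifies $\zeta\ge1-(\gamma+cK)-K\Lambda\epsilon$.

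## 8 Lower bounds

In both theorems of this section, $f=0$ and $X_0=X_s=Q=[-1,1]^n$.

### 8.1 Optimality of the exponent

Let $K=1$, and let $\mathcal P_n$ be the class of laws with $\eta=0$ and $A=e_1a^\top$ for a random vector $a$. Let $N^\star(n,\epsilon,\beta)$ be the least budget of a procedure with two properties:

- It is $\beta$-sound on $\mathcal P_n$.
- It returns $\rho\ge1-\epsilon$ with probability at least $1/2$ under every law in $\mathcal P_n$ for which $A(\kappa Q)\subseteq Q$ almost surely.

The procedure need not use barrier functions or chance constraints.

**Theorem 3.** *Let $\beta\le1/100$. For all $n$ and $\epsilon\in(0,1)$,*
$$N^\star(n,\epsilon,\beta)\le C_\kappa\big(\epsilon^{-1}\ln(2/\epsilon)\big)^{\pi/\alpha}\ln(1/\beta).$$
*Conversely, let $0<\tau<\pi/\alpha$. There are $\epsilon_0,C>0$, depending only on $\kappa$ and $\tau$, such that*
$$N^\star(n,\epsilon,\beta)\ge\epsilon^{-\tau}\ln(1/\beta)\qquad\text{whenever }\epsilon<\epsilon_0\text{ and }n\ge(\epsilon\beta)^{-C}.$$

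The lower bound rests on a scalar lemma, proved in Appendix A.2. For $1<p<2$, let $\xi$ have characteristic function $e^{-|t|^p}$, and let $\phi_u$ be the density of $u^{1/p}\xi$.

**Lemma 3.** *Fix $1<p<2$, $u_*>1$ and $0<\tau<\pi/\arccos(1/u_*)$. For all sufficiently small $\epsilon$ there are probability measures $\nu_0$ on $(0,1]$ and $\nu_1$ on $(0,1]\cup\{u_*\}$, with $\nu_1\{u_*\}\ge4\epsilon$, such that the densities $q_h=\int\phi_u\,\nu_h(du)$ satisfy*
$$\chi^2:=\int\frac{(q_0-q_1)^2}{q_1}\le\frac{\epsilon^\tau}2.$$

*Proof of Theorem 3.* For the guard $g=e_1^\top w-1$ we have $1-\zeta\le\mathbb P\{\|a\|_1>1\}=V_Q(g)$. Return $1-\epsilon$ if $g$ is accepted, and $0$ otherwise. Theorem 1 with $d=1$ gives the upper bound.

For the lower bound, choose $p\in(1,2)$ close to $1$ and $\delta>0$ small, so that
$$u_*=\Big(\kappa\,\frac{1+\delta}{1-\delta}\Big)^p$$
satisfies $\tau<\pi/\arccos(1/u_*)$. Take $\nu_0,\nu_1$ from Lemma 3. Suppose that a procedure with both properties has budget $N<\epsilon^{-\tau}\ln(1/\beta)$. We may assume $N\ge1$.

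*Step 1: a stable vector.* Under hypothesis $h\in\{0,1\}$, draw $U\sim\nu_h$ and, independently, i.i.d. copies $\xi_1,\dots,\xi_{n_0}$ of $\xi$. Let $G$ be the event that $\sum_i|\xi_i|/(n_0\mathbb E|\xi|)\in(1-\delta,1+\delta)$, and put
$$y_i=\frac{U^{1/p}\,\xi_i\,\mathbf 1_G}{\kappa(1+\delta)\,n_0\,\mathbb E|\xi|}.$$
Under hypothesis $0$, always $\|y\|_1\le1/\kappa$. If $U=u_*$ and $G$ occurs, then $\|y\|_1>1$.

For independent centred variables and $1\le r\le2$, one has $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ [23]. Taking $r=(1+p)/2<p$ gives $\Pr(G^c)=O(n_0^{-(p-1)/2})$. We can therefore choose $n_0$, polynomial in $N/\beta$, with $N\Pr(G^c)\le\beta/2$.

*Step 2: a hidden initial state.* The maximiser of $y^\top x$ over the cube depends on the noise, whereas $\zeta$ concerns a fixed initial state. We fix the maximiser by embedding $y$ in a larger space.

Take $n_0$ disjoint blocks of $L=2\lceil n_0N^2/\beta\rceil$ coordinates. They fit into dimension $n$ if $C$ is large enough. Draw $v\in\{\pm1\}^n$ uniformly, subject to each block having $L/2$ entries of each sign. Given $v$, define a law $\mathbb P_{h,v}\in\mathcal P_n$ as follows. In each block $i$, independently choose a uniform position $I_i$ among those where $v$ equals $\operatorname{sign}\xi_i$. Put $a_{I_i}=y_i$, and set all other entries of $a$ to zero. Then
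$$a^\top v=\|a\|_1=\|y\|_1.$$
Under $\mathbb P_{0,v}$ we have $A(\kappa Q)\subseteq Q$. Under $\mathbb P_{1,v}$, the initial state $v$ leaves $Q$ with probability at least $4\epsilon\Pr(G)>\epsilon$. So, for every $v$, the event $\mathcal E=\{\rho\ge1-\epsilon\}$ has probability at least $1/2$ under $\mathbb P_{0,v}$ and at most $\beta$ under $\mathbb P_{1,v}$.

*Step 3: all probes are equivalent.* Condition on the variables $U,\xi_i$ of all $N$ rounds, and average over $v$. The joint law of the $N$ positions chosen in one block is invariant under permutations of that block. They are distinct with probability at least $1-N^2/L$, and given this they form a uniform tuple of distinct positions. The same holds for $N$ independent uniform positions, so these two laws are within $N^2/L$ in total variation. The blocks are conditionally independent.

Let $\Pi_h$ be the modified experiment in which the factor $\mathbf 1_G$ is dropped, and all positions are uniform in their blocks and independent of everything else. These changes cost at most $N\Pr(G^c)+n_0N^2/L\le\beta$ in total variation. Thus
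$$\Pi_0(\mathcal E)\ge0.49,\qquad\Pi_1(\mathcal E)\le2\beta.$$

In $\Pi_h$, condition on the past, the probe $x$ and the current positions. By stability, the observation $a^\top x$ is distributed as
$$\frac{\big(\sum_i|x_{I_i}|^p\big)^{1/p}}{\kappa(1+\delta)\,n_0\,\mathbb E|\xi|}\;Y,\qquad Y\sim q_h.$$
The whole adaptive experiment can therefore be simulated from $N$ independent copies of $Y$, by a rule that does not depend on $h$. The Cauchy–Schwarz inequality gives
$$\Pi_0(\mathcal E)^2\le\Pi_1(\mathcal E)\,(1+\chi^2)^N.$$
Hence $e^{N\epsilon^\tau/2}\ge0.12/\beta\ge\beta^{-1/2}$, which contradicts the assumed budget. ∎

### 8.2 General barrier functions

In Example 2, almost every noise realisation maps all states of $\kappa Q$ into $Q$. An SBF needs only that each state is mapped into $Q$ by most realisations. This weaker property cannot be verified from polynomially many transitions.

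**Theorem 4.** *Fix $\kappa>1$ and $r\ge1$, and put $H=2\kappa^2(r+2)$. Let $\mathbb P_0$ be the law with $\eta=0$ under which $A$ has independent centred Gaussian entries of variance $1/(Hn\ln n)$. There is $b>0$ such that, for all sufficiently large $n$ and every $K\ge1$:*

*(a) $\mathbb P_0\{Ax\notin Q\}\le n^{-r}$ for every $x\in\kappa Q$. In particular, the indicator of the complement of $Q$ is an SBF, and $\zeta\ge1-Kn^{-r}$.*

*(b) Under $\mathbb P_0$, every $\beta$-sound procedure with budget $N\le n^{b\ln n}$ returns $\rho\le e^{-\sqrt n}$ with probability at least $1-\beta-1/n$.*

The proof is in Appendix A.3. If the matrices were observed, Proposition 2 applied to each row would certify $\zeta\ge1-O(Kn^{-r})$ from polynomially many samples. The obstruction thus comes from seeing only transitions.

## 9 Conclusion

For noise that is affine in the state, affine chance constraints over zonoids can be verified from transitions alone. At a fixed margin $\kappa$, the optimal dimension-free sample exponent is $\pi/\arccos(1/\kappa)$. This carries chance-constrained barrier certificates over to multiplicative noise at polynomial cost, which is impossible for general SBFs.

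The method needs exact measurements and free choice of the probes, and the model must remain valid at large states when additive noise is present. The exponent diverges as $\kappa\to1$, and we have not optimised the constants or the dependence on $d$, $J$ and $K$. It remains open which cells other than zonoids admit a dimension-free test, and what can be done when the noise depends non-linearly on the state.

## A Proofs and auxiliary results

### A.1 Proof of Theorem 2

Use the construction of Section 5 with accuracy $\epsilon'=\epsilon/(10\ell J)$.

*A convex surrogate.* Fix a cell $Q$, one of its guards, $\|z\|_2\le3$ and $\omega$. Write the guard as $h(x)=a^\top(x-o)+b$. The pair $(a,b)$ is affine in $z$, and $\|a\|_Q+|b|\le1$ almost surely. By (9),
$$\psi(a,b):=\int_0^\infty\mu\{h>t\}\,dt=\int_{\mathbb R}(b+\kappa\|a\|_Q\theta)_+\,F(|\theta|)\,d\theta.$$
The map $(s,b)\mapsto\int(b+s\theta)_+F(|\theta|)\,d\theta$ is convex and even in $s$, hence non-decreasing in $s\ge0$. So $\psi$ is convex. It has three further properties.

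- By (11), $\psi\ge(\max_Qh)_+/\epsilon'$.
- If $h\le0$ on $\kappa Q$, then $\kappa\|a\|_Q\le|b|\le1$, and so $\psi\le\int_1^\infty2(\theta-1)(1+\theta)^{-3}d\theta=1/2$.
- By (9) and (10), $\mu\{h>t\}\le\kappa^2/t^2$ for $t\ge1+\kappa$. Since $W\ge1$ by Lemma 2, this gives $\psi\le3\kappa W$.

Let $\Psi(z)$ be the sum of $\mathbb E\psi$ over all guards. It is convex, and $\Psi(z^\circ)\le\ell J/2$. On the ball of radius $3$ it takes values in $[0,L]$, where $L=3\kappa W\ell J$. It is therefore $L$-Lipschitz on the ball of radius $2$. By the first property, it suffices to find $\hat z\in\mathcal Z$ with $\Psi(\hat z)\le10\ell J$.

*Estimation.* Put $\delta=1/(2dL)$ and $M=2\ell J\kappa^2/\delta$, so that $M\ge1+\kappa$. With the signed scenarios of each cell, define
$$\hat\Psi(z)=\sum_{i,j}\int_0^MS_N\big(g_{ij}(z;\cdot)-t\big)\,dt.$$
Each integral is a finite signed sum of terms $\min\{(g_{ij})_+,M\}$, so $\hat\Psi$ is explicitly computable. Truncation at $M$ changes $\Psi$ by at most $\ell J\kappa^2/M=\delta/2$.

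By Proposition 2, polynomially many transitions give $|S_N-S|\le\delta/(2\ell JM)$ for all guards and cells, with probability at least $1-\beta/2$. On this event, $|\hat\Psi-\Psi|\le\delta$ on the ball of radius $3$. We condition on such data.

*Minimisation.* We use the smoothing of [24]. Let $\Psi_r(z)$ be the average of $\Psi$ over the ball of radius $r=1/L$ about $z$. On $\mathcal Z$ we have $\Psi\le\Psi_r\le\Psi+1$ and
$$\nabla\Psi_r(z)=\frac dr\,\mathbb E\big[(\Psi(z+r\sigma)-\Psi(z))\,\sigma\big],$$
with $\sigma$ uniform on the unit sphere. The estimate $\hat G=\frac dr(\hat\Psi(z+r\sigma)-\hat\Psi(z))\sigma$ thus has bias at most $2d\delta/r=1$ and norm at most $R=dL+1$.

Run $I=\lceil4R^2\rceil$ projected gradient steps on $\mathcal Z$, with step size $2/(R\sqrt I)$. Telescoping the squared distances to $z^\circ$ gives
$$\frac1I\sum_t\hat G_t^\top(z_t-z^\circ)\le\frac{2R}{\sqrt I}\le1.$$
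The bias contributes at most $2$, since $\mathcal Z$ has diameter at most $2$. By convexity, the average iterate $\bar z$ satisfies $\mathbb E\Psi(\bar z)\le\Psi(z^\circ)+4\le4.5\,\ell J$. Hence $\Psi(\bar z)\le9\ell J$ with probability at least $1/2$.

Repeat this $\lceil\log_2(2/\beta)\rceil$ times and keep the output $\hat z$ with the least $\hat\Psi$. With probability at least $1-\beta/2$, we get $\Psi(\hat z)\le9\ell J+2\delta\le10\ell J$. ∎

### A.2 Proof of Lemma 3

Put $\alpha_*=\arccos(1/u_*)$, and choose $\varsigma\in(0,\pi/2)$ with $(\pi-2\varsigma)/\alpha_*>\tau$. Let $\Gamma$ be the positively oriented boundary of the sector
$$\Sigma=\{z:|\arg z|\le\pi/2-\varsigma,\ |z|\le R\},\qquad R=\max\{2u_*,1/\sin\varsigma\}.$$
In this proof $T>0$ is a free parameter, and constants $C$ depend only on $p,u_*,\varsigma$.

*Step 1: stable densities with a complex parameter.* The function
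$$\phi_z(y)=\frac1\pi\int_0^\infty\cos(ty)\,e^{-zt^p}\,dt$$
is analytic in $\operatorname{Re}z>0$. We claim that
$$|\phi_z(y)|\le C|z|^{-1/p}\phi_1(y)\qquad(z\in\Sigma\setminus\{0\},\ y\in\mathbb R).\tag{12}$$

First let $|z|=1$, so that $|\phi_z|\le C$. For $y>0$, split the cosine into $e^{\pm ity}/2$, and rotate the two integrals to the rays $\arg t=\pm\varsigma/(2p)$. Throughout the rotation, $|\arg(zt^p)|\le\pi/2-\varsigma/2$. This justifies the rotation and gives $|e^{-zt^p}-1|\le|t|^p$.

The integrals of $e^{\pm ity}$ along the two rays are $\pm i/y$, and they cancel. The remainder is at most
$$\int_0^\infty s^pe^{-ys\sin(\varsigma/(2p))}\,ds=Cy^{-1-p}.$$
By evenness in $y$ and scaling, $|\phi_z(y)|\le C\min\{|z|^{-1/p},\,|z||y|^{-1-p}\}$ on $\Sigma\setminus\{0\}$. The density $\phi_1$ is positive and continuous, and $|y|^{1+p}\phi_1(y)$ has a positive limit at infinity [25]. This proves (12).

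*Step 2: a function that is small on $\Gamma$.* Define
$$E(z)=\frac{\mathcal T(-1/z)}{\cosh(\pi T)}.$$
It is analytic outside $[0,1]$ and bounded by $1$. On the two sides of $(0,1)$ it has continuous, mutually conjugate boundary values.

For $\operatorname{Re}z>0$ and $z\notin(0,1]$, write $1/z=\cos\vartheta$ with $s=\operatorname{Re}\vartheta\in(0,\pi/2)$. Then $E(z)=\cosh(T(\pi-\vartheta))/\cosh(\pi T)$, so
$$|E(z)|\le2e^{-Ts},\qquad E(u_*)\ge e^{-T\alpha_*}.$$
By (3), $s\ge|\arg z|$ and $\cos s\le1/|z|$. The first bound on the rays of $\Gamma$, and the second on its arc, give $s\ge\pi/2-\varsigma$. Hence $|E|\le2\theta$ on $\Gamma\setminus\{0\}$, where $\theta=e^{-T(\pi/2-\varsigma)}$.

*Step 3: the two measures.* Consider the real signed measure
$$\nu=E(u_*)\,\delta_{u_*}+\frac{\operatorname{Im}E(u+i0)}{\pi(u_*-u)}\,\mathbf 1_{(0,1)}(u)\,du.$$
Its total variation is at most $M_0=1+1/(\pi(u_*-1))$. The residue theorem on $\Sigma$ slit along $[0,1]$ gives
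$$\int\phi_u(y)\,\nu(du)=\frac1{2\pi i}\int_\Gamma\phi_z(y)\,\frac{E(z)}{z-u_*}\,dz.$$
Small arcs about $0$ contribute nothing in the limit, by (12) and $p>1$. Neither do small circles about $1$, where the integrand is bounded.

The function $|z|^{-1/p}/|z-u_*|$ is integrable on $\Gamma$. So (12) and Step 2 give
$$\Big|\int\phi_u(y)\,\nu(du)\Big|\le C\theta\,\phi_1(y)\qquad\text{for all }y.\tag{13}$$
Integrating in $y$ shows that $|\nu(\mathbb R)|\le C\theta$. Thus $\tilde\nu=\nu-\nu(\mathbb R)\delta_1$ has total mass zero and also satisfies (13), with another $C$. Its positive and negative parts have a common mass $M_1\le M_0$. Put
$$\nu_0=\frac{\tilde\nu^-}{2M_0}+\Big(1-\frac{M_1}{2M_0}\Big)\delta_1,\qquad\nu_1=\frac{\tilde\nu^+}{2M_0}+\Big(1-\frac{M_1}{2M_0}\Big)\delta_1.$$
These are probability measures with the required supports. Moreover $q_1\ge\phi_1/2$ and $|q_0-q_1|\le C\theta\phi_1$, so $\chi^2\le C\theta^2$.

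Finally, choose $T$ by $e^{-T\alpha_*}=8M_0\epsilon$. Then $\nu_1\{u_*\}\ge4\epsilon$. Also $\chi^2\le C\epsilon^{(\pi-2\varsigma)/\alpha_*}$, which is at most $\epsilon^\tau/2$ for small $\epsilon$. ∎

### A.3 Proof of Theorem 4

Put $t=\sqrt{H\ln n}$. For $x\in\kappa Q$, each coordinate of $Ax$ is a centred Gaussian with standard deviation at most $\kappa/t$. Hence $\mathbb P_0\{Ax\notin Q\}\le2ne^{-t^2/(2\kappa^2)}\le n^{-r}$, which proves (a).

*Step 1: matching moments.* Choose $b'\in(0,1)$ with $b'\ln(16eH/b')<1$. Put $k=\lfloor b'\ln n\rfloor$ and $s=\sqrt k\le2t$. With the Legendre polynomials $P_j$, define
$$R(y)=\mathbf 1_{[-s,s]}(y)\sum_{j=0}^k\frac{2j+1}{2s}\,P_j(2t/s)\,P_j(y/s).$$
Then $\int R(y)q(y)\,dy=q(2t)$ for every polynomial $q$ of degree at most $k$. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(y)|\le(2y)^j$ for $y\ge1$. Therefore
$$e^{k/2}\sup|R|\le\frac{(k+1)^2}{2s}\Big(\frac{16eH\ln n}k\Big)^{k/2}=o(\sqrt n).$$
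For large $n$, the function $n^{-1/2}|R|$ thus lies below the density of the standard Gaussian law $\mathcal N$. It follows that
$$\nu=\mathcal N+n^{-1/2}\big(\delta_{2t}-R(y)\,dy\big)$$
is a probability measure with the same first $k$ moments as $\mathcal N$.

*Step 2: unsafe alternatives.* For $v\in\{\pm1\}^n$, put $\hat v=v/\sqrt n$. Under $\mathbb P_v$, let $\eta=0$ and let the rows of $A$ be independent copies of
$$\frac{(I-\hat v\hat v^\top)G+Y\hat v}{t\sqrt n},$$
where $G$ is a standard Gaussian vector and $Y\sim\nu$ is independent of it. The coordinates of $Av$ are independent, and each equals $2$ with probability $n^{-1/2}$. So $\zeta\le e^{-\sqrt n}$ under every $\mathbb P_v$.

*Step 3: indistinguishability.* Fix a probe $x\ne0$ and put $\varrho=\hat v^\top x/\|x\|_2$. Up to a common known factor, the coordinates of $Ax$ are i.i.d. with law $\mathcal N$ under $\mathbb P_0$. Under $\mathbb P_v$ they are i.i.d. with the law $\nu_\varrho$ of $\varrho Y+\sqrt{1-\varrho^2}\,G_1$.

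Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, for $|\varrho|\le1/2$ the density of $\nu_\varrho$ with respect to $\mathcal N$ is $\sum_j\varrho^j\big(\int h_j\,d\nu\big)h_j$. The same formula gives $\sum_j2^{-j}h_j(y)^2\le2e^{y^2/3}$.

The coefficients $\int h_j\,d\nu$ vanish for $1\le j\le k$. The measure $\nu-\mathcal N$ has total variation at most $2$ and is supported in $[-2t,2t]$. Thus $(\int h_j\,d\nu)^2\le8\cdot2^jn^{4H/3}$ for $j>k$. If $|\varrho|\le n^{-1/4}$ and $n\ge16$, then
$$\mathrm{TV}(\nu_\varrho,\mathcal N)^2\le\sum_{j>k}\varrho^{2j}\Big(\int h_j\,d\nu\Big)^2\le8n^{4H/3}\big(2n^{-1/2}\big)^k.$$

For uniform $v$, Hoeffding's inequality gives $\Pr\{|\varrho|>n^{-1/4}\}\le2e^{-\sqrt n/2}$. Summing over the $n$ coordinates, the mean over $v$ of the distance $D(x)$ in (2) is at most
$$2e^{-\sqrt n/2}+n\sqrt{8n^{4H/3}(2n^{-1/2})^k}=n^{-(b'/4-o(1))\ln n},$$
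uniformly in $x$.

Under $\mathbb P_0$ the probes do not depend on $v$. Take $b=b'/5$. By (2), for large $n$ there is a $v$ whose transcript law is within $1/n$ of that under $\mathbb P_0$. Under this $\mathbb P_v$, soundness gives $\Pr\{\rho>e^{-\sqrt n}\}\le\beta$. This proves (b). ∎
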